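\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\Var}{Var}

\title{\bf When can learned transformations improve Bridge estimators?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bridge estimator reaches relative error $\eps$ with $O(1/(\rho\eps^2))$ draws when its two densities have overlap $\rho$. Warp and flow-based methods try to lower this cost by learning a transformation that increases the overlap. We ask when the existence of a good transformation leads to a cheap estimator, once the cost of learning is counted. We first show that a perfect transformation may be of almost no help. Suppose the target on $\R^d$ is exactly the image of the standard Gaussian under a smooth triangular flow whose Jacobian is within a fixed $\delta$ of the identity, with no bound on higher derivatives. For $\rho,\eps\le1/4$ above exponentially small thresholds, every algorithm that uses exact draws and adaptive density evaluations has worst-case cost $\Omega(1/(d\rho\eps^2))$. The untransformed Bridge estimator is therefore minimax optimal up to a factor $O(d)$, even when its cost is exponential. We then give a nonparametric family whose best member can always be matched. Given a binary tree on the coordinates and a reference density for each coordinate, consider all proposals whose $\chi^2$-type dependence across every cut of the tree is at most $k$. For an arbitrary target, we use independent draws and $\mathrm{poly}(d,k,1/\eta)$ evaluations per run to build augmented densities whose expected overlap is at least that of the best such proposal minus $\eta$. A polynomial dependence on $k$ is necessary.
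\end{abstract}

\section{Introduction}

Bayes factors and free energy differences are ratios of normalizing constants. In a typical application we can evaluate the unnormalized densities and already hold draws from them. Bridge sampling \citep{bennett,mengwong} turns this information into an estimate, and its cost is inversely proportional to the overlap of the two densities. In high dimension the overlap is often exponentially small. The usual remedy is to move one density towards the other by a map that preserves its normalizing constant, as in Warp Bridge sampling \citep{mengschilling,wang}, targeted free energy perturbation \citep{jarzynski} and their versions based on Normalizing flows \citep{jia,wirnsberger}.

\citet{xing} gave this strategy a precise objective. His $f$-GAN-Bridge estimator minimizes the harmonic divergence over a family of transformations, and he proved that the population minimizer has the smallest first order error in that family. If the family contains an exact transport, this error is zero. The result does not count the draws and density evaluations spent on finding the minimizer. This leaves a basic question about the whole approach. \emph{If a family contains a transformation with large overlap, can the normalizing constant be computed cheaply, by any method?}

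In this paper we answer the question for two natural families, and the answers are opposite. The first consists of flows that are arbitrarily close to the identity, and hence very well conditioned. We show that knowing the target to be exactly such a flow is almost worthless in the worst case. The second consists of proposals that pass a bounded amount of information across each cut of a given tree, with no smoothness or conditioning requirement. We show that the best of these can be matched in polynomial time on every target.

\subsection{Summary of contributions}

Theorem~\ref{thm:lower} determines the cost of estimating a normalizing constant over near-identity triangular flows of a Gaussian, up to a factor $O(d)$ when the distance to the identity is fixed. The lower bound covers all algorithms that use draws and pointwise evaluations, including flow training, annealing and nested sampling. The upper bound is attained by the Bridge estimator with no transformation. The hard flows are smooth, but their higher derivatives are very large. If one-way functions exist, polynomial-time algorithms already fail on a family of $2^{d+1}$ such flows (Corollary~\ref{cor:owf}).

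Theorem~\ref{thm:oracle} is an oracle inequality with leading constant one for the objective of \citet{xing}. It assumes independent draws, a given tree and given reference densities for the coordinates. It assumes nothing about the target. In particular, the normalizing constant can be estimated in polynomial time as soon as the target shares an inverse polynomial fraction of its mass with some proposal of polynomial width, in the sense of Definition~\ref{def:width}. The algorithm never identifies that proposal.

Section~\ref{sec:bridge} fixes the model and reviews earlier work. Sections~\ref{sec:lower} and \ref{sec:upper} present the two theorems, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} discusses what remains open. All proofs are in Appendix~\ref{app}.

\section{Bridge sampling and earlier work}\label{sec:bridge}

Let $q=\tilde q/Z$ be a density, where $\tilde q$ is finite and can be evaluated. We study the estimation of $Z$. A ratio $Z_1/Z_2$ can be obtained from two such estimates, and our lower bound applies to ratios by taking one density to be Gaussian. The letters $c$ and $C$ denote positive absolute constants.

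\begin{definition}[Overlap]
The overlap of two densities is $A(p,q)=\int 2pq/(p+q)$.
\end{definition}

Thus $1-A$ is the harmonic divergence with equal weights, and
\[
\textstyle\int\min(p,q)\le A(p,q)\le2\int\min(p,q).
\]
Let $p$ be a normalized proposal with $q\ll p$. Let $W_1,\dots,W_K$ be the values of $\tilde q/p$ at independent draws from $p$, and let $W'_1,\dots,W'_K$ be its values at independent draws from $q$. The optimal Bridge estimator $\hat Z$ is the root of the decreasing function
\begin{equation}\label{eq:bridge}
\Psi(t)=\sum_{i=1}^K\frac{W_i}{W_i+t}-\sum_{i=1}^K\frac{t}{W'_i+t},\qquad t>0,
\end{equation}
with $\hat Z=0$ if there is no root. Its asymptotic relative mean square error is $2(A(p,q)^{-1}-1)/K$ \citep{mengwong}. We need only the following simple bound. Sharper ones are given by \citet{micaletto}.

\begin{proposition}[Finite-sample error]\label{prop:bridge}
For $0<\eps\le1/2$,
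\[
\Pr(|\hat Z/Z-1|>\eps)\le\frac{12}{K\eps^2A(p,q)}.
\]
\end{proposition}

\subsection{Counting the cost of a transformation}

\begin{definition}[Cost]
An algorithm of cost $n$ receives $n$ independent draws from $q$ and makes at most $n$ adaptive queries. A query at $x$ returns $\tilde q(x)$ and all derivatives of $\tilde q$ that exist at $x$. Randomization and other computation are free. For a class $\mathcal Q$ of densities, $n_\eps(\mathcal Q)$ is the least cost of an algorithm such that $\Pr(|\hat Z/Z-1|\le\eps)\ge2/3$ for all $q\in\mathcal Q$ and $Z>0$.
\end{definition}

Several lower bounds are known when the density ratio is seen only at the draws. \citet{chatterjee} and \citet{block} treat draws from the proposal. \citet{micaletto} treats draws from both densities, for estimators that do not use the base measure. These models exclude transformations, which evaluate $\tilde q$ at new points and use Jacobians. \citet{ge} allow adaptive queries, and prove polynomial upper and lower bounds for smooth strongly log-concave targets. Work on bi-Lipschitz flows, such as \citet{verine}, studies which targets they can represent. In Section~\ref{sec:lower} the representation is exact by assumption.

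On the algorithmic side, \citet{chib} estimates marginal densities by averaging conditionals over posterior draws, with additional conditional sampling runs when there are several blocks. \citet{perrakis} recombine blocks of different draws to sample from the product of the marginals, which works when that product is itself a good proposal. Our algorithm is a form of divide-and-conquer sequential Monte Carlo \citep{lindsten}, whose ideal intermediate targets are the unknown marginals of $q$ \citep{kuntz}. \citet{golowich} give guarantees for sequential Monte Carlo when approximations to these marginals are supplied. Agnostic guarantees against product states and tensor networks are known when one is given copies of a quantum state \citep{bakshi,cedillo}. Section~\ref{sec:upper} needs only classical draws and values of $\tilde q$.

\section{Perfect flows and the untransformed Bridge estimator}\label{sec:lower}

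Let $\gamma$ be the standard Gaussian density on $\R^d$, and let $T_\#\gamma$ be the density of $T(X)$ for $X\sim\gamma$.

\begin{definition}[Near-identity flow]
Let $0<\delta\le1/2$. A $\delta$-flow is a $C^\infty$ diffeomorphism $T$ of $\R^d$ whose $i$th component depends only on $x_1,\dots,x_i$, and which satisfies
\[
\|DT(x)-I\|_{\mathrm{op}}\le\delta,\qquad |T(x)-x|\le\delta\qquad\text{for all }x.
\]
Let $\mathcal Q(\delta,\rho)$ be the class of densities $q=T_\#\gamma$ such that $T$ is a $\delta$-flow and $A(\gamma,q)\ge\rho$.
\end{definition}

For each target in this class, the idealized $f$-GAN-Bridge estimator over $\delta$-flows is exact. Indeed, an algorithm that knew $T$ would find $Z$ with one query.

\begin{theorem}[Optimality of the untransformed estimator]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. If $0<\delta\le1/2$, $e^{-c\delta^2d}\le\rho\le1/4$ and $2^{-d/20}\le\eps\le1/4$, then
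\[
\frac{c}{d\rho}\max\Big\{1,\frac{\delta^2}{\eps^2}\Big\}\;\le\; n_\eps(\mathcal Q(\delta,\rho))\;\le\;\frac{80}{\rho\eps^2}.
\]
The upper bound is attained by \eqref{eq:bridge} with $p=\gamma$. The lower bound holds already for the members of $\mathcal Q(\delta,\rho)$ with $\rho\le q/\gamma\le1/\rho$.
\end{theorem}

The range of $\rho$ is the largest possible, up to the constant in the exponent. For any $\delta$-flow, Gaussian integration by parts gives
\[
KL(q,\gamma)=E_\gamma\Big[\tfrac12|T(X)-X|^2+\sum_i(\partial_iT_i-1-\log\partial_iT_i)\Big]\le2\delta^2d,
\]
and so $A(\gamma,q)\ge\frac12e^{-2\delta^2d}$ by the Bretagnolle--Huber inequality. For fixed $\delta$ and $\eps$, the cost over all $\delta$-flows is therefore $\exp(\Theta(\delta^2d))$ as $d\to\infty$.

The proof has two parts. We first realize a class of discrete distributions as near-identity flows, and then hide the normalizing constant inside that class.

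\subsection{From balanced weights to flows}

Let $F:\{0,1\}^d\to(0,\infty)$. For a shorter word $v$, let $F(v)$ be the average of $F$ over all extensions of $v$. We can then write
\[
F(v1)=(1+\lambda_v)F(v),\qquad F(v0)=(1-\lambda_v)F(v).
\]
We call $F$ \emph{$\alpha$-balanced} if $|\lambda_v|\le\alpha$ for all $v$. After normalization, these are the sources of \citet{santha}.

\begin{proposition}[Embedding]\label{prop:embed}
Let $0<\alpha\le1/16$. There are smooth functions $\chi_\ell:\R^d\to[0,1]$, $\ell\in\{0,1\}^d$, depending only on $d$ and $\alpha$, such that:
\begin{enumerate}
\item[(a)] $\sum_\ell\chi_\ell=1$ and $\int\chi_\ell\gamma=2^{-d}$;
\item[(b)] each point lies in the closed support of at most $d+1$ of them;
\item[(c)] if $F$ is $\alpha$-balanced, then $\tilde q_F=\gamma\sum_\ell F(\ell)\chi_\ell$ has normalizing constant $F(\emptyset)$, and its normalization is $T_\#\gamma$ for an $8\alpha$-flow $T$.
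\end{enumerate}
\end{proposition}

The flow is the inverse of the \citet{rosenblatt} map. Each coordinate oscillates on a much finer scale than the preceding ones, and this makes the off-diagonal part of the Jacobian negligible. Property (b) prevents a query from reading an average of many weights at once.

\subsection{Hiding the total weight}\label{sec:hide}

Lower bounds for counting on trees often hide a heavy subtree \citep{stockmeyer}. Balance forbids this, since siblings must have nearly equal weights. We use instead a martingale that is stopped at two barriers. Fix $0<\kappa\le1/2$. For $B\ge2$ and $M\in[\kappa,B]$, define $f=f_{M,B}$ on binary words by $f(\emptyset)=M$ and
\begin{equation}\label{eq:walk}
\begin{aligned}
f(v1)&=\min\{(1+\alpha)f(v),\;2f(v)-\kappa,\;B\},\\
f(v0)&=\max\{(1-\alpha)f(v),\;\kappa,\;2f(v)-B\}.
\end{aligned}
\end{equation}
The two children average to $f(v)$, so $f$ is $\alpha$-balanced. It stays in $[\kappa,B]$, is frozen at both endpoints, and is nondecreasing in $M$.

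Let $m=\lfloor d/3\rfloor$. Split a word into blocks $u,v,w\in\{0,1\}^m$, ignore any remaining bits, and call $u$ the \emph{key}. Given values $M_0(u)\in[1,2]$ and shifts $a(u),b(u,v)\in\{0,1\}^m$, put
\begin{equation}\label{eq:hard}
M(u,v)=f_{M_0(u),2}(v\oplus a(u)),\qquad F(u,v,w)=f_{M(u,v),1/\kappa}(w\oplus b(u,v)),
\end{equation}
where $\oplus$ is bitwise addition. If all $M_0(u)$ lie in an interval of length $\alpha$, then $F$ is $\alpha$-balanced. Its mean is $Z=2^{-m}\sum_uM_0(u)$.

With random shifts, almost every draw has $M(u,v)=2$, and almost every query at another pair $(u,v)$ returns $\kappa$. Neither observation says anything about $M_0$. The same argument works with pseudorandom shifts, so the difficulty persists in small families.

\begin{corollary}[Small families]\label{cor:owf}
Suppose that one-way functions exist, and fix $\delta\in(0,1/2]$. For all large $d$ there is a family of at most $2^{d+1}$ unnormalized densities, each proportional to the image of $\gamma$ under a $\delta$-flow, with the following property. No randomized polynomial-time algorithm estimates $Z$ to relative error $1/4$ with probability $2/3$ on every member, for all large $d$. Here the algorithm receives draws and values of $\log\tilde q$ to any requested polynomial number of digits, with arbitrary rounding.
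\end{corollary}

\section{Improving Bridge estimators via recombination}\label{sec:upper}

In this section each of the $d\ge2$ coordinates takes values in a Euclidean space with Lebesgue measure or in a countable set with counting measure. For $S\subseteq\{1,\dots,d\}$, we write $p_S$ for the marginal of $p$ on the coordinates in $S$.

\subsection{The width of a proposal}

Fix a binary tree whose leaves are the coordinates, and identify each node with the set $S$ of leaves below it. Fix also positive densities $g_1,\dots,g_d$ that we can sample and evaluate. Write $p^\circ_S=p_S$ if $|S|\ge2$, and $p^\circ_{\{j\}}=g_j$.

\begin{definition}[Width]\label{def:width}
The width of a density $p$, and the best overlap of $q$ at width $k$, are
\[
\wid(p)=\max_S\int_{\{p>0\}}\frac{p(x)^2}{p^\circ_S(x_S)\,p_{S^c}(x_{S^c})}\,dx,\qquad A^*_k(q)=\sup_{\wid(p)\le k}A(p,q).
\]
The maximum is over the $2d-2$ nodes other than the root.
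\end{definition}

At an internal node, the integral is one plus the $\chi^2$-mutual information across the cut. At a leaf, it compares a full conditional with $g_j$. Width is a maximum over cuts, so it can stay bounded while the divergence from every product density grows linearly in $d$.

\subsection{The recombination Bridge estimator}

Algorithm~\ref{alg} assembles points from the leaves upwards. A partial point is judged by completing it with the other coordinates of a training draw and evaluating $\tilde q$. Related devices appear in cross approximation of tensors \citep{oseledets} and in backward pilot methods \citep{lin}. Each training draw distributes one vote among the candidates, so its unknown marginal density cancels.

\begin{algorithm}[ht]
\caption{One free run of the recombination sampler}\label{alg}
\begin{algorithmic}
\Require An integer $N$. For each internal node $S$ other than the root, a separate batch $Y_1,\dots,Y_N$ of independent training draws from $q$, restricted to $S^c$.
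\State At each leaf $j$, draw $N$ independent particles $z\sim g_j$, with weights $1/(Ng_j(z))$.
\For{each internal node $S$, children before parents}
\State Form $N^2$ atoms by pairing a particle from each child. Atom $a$ has the concatenated position $z_a$ and the product $\bar w_a$ of the two weights.
\State If $S$ is the root, \Return $W=\sum_a\bar w_a\tilde q(z_a)$.
\State For $i\le N$, let $\pi_i(a)\propto\bar w_a\tilde q(z_a,Y_i)$ be a probability vector on the atoms, taken uniform if all terms vanish.
\State Set $\pi(a)=\frac1{2N^2}+\frac1{2N}\sum_i\pi_i(a)$.
\State Draw $N$ atoms independently from $\pi$. A draw of $a$ becomes a particle of $S$, with position $z_a$ and weight $\bar w_a/(N\pi(a))$.
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{planted run} takes a fresh draw $X\sim q$ and differs from a free run in two ways. At each leaf $j$, a uniformly chosen particle is set to $X_j$ and marked. At each internal node other than the root, a uniformly chosen one of the $N$ draws is set to the atom formed by the two marked particles, and is marked. Weights are computed by the same formulas.

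Given the training draws, let $P$ and $Q$ be the densities of all leaf particles and selected atoms in a free run and in a planted run. The marks are not recorded.

\begin{proposition}[The normalizing constant is preserved]\label{prop:aug}
We have $Q=PW/Z$.
\end{proposition}

This is the extended target identity of \citet{andrieu}, in the tree form of \citet{lindsten}. It shows that $PW$ is an unnormalized density with constant $Z$, whose ratio to $P$ is the output $W$. We define the \emph{recombination Bridge estimator} by solving \eqref{eq:bridge} with the outputs of $K$ free and $K$ planted runs, all using the same training draws. Pairing forward runs with runs started from an exact draw is also the idea of \citet{grosse}.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Let $q$ be any density, $k\ge1$ and $0<\eta<1$. If $N\ge Ck(d/\eta)^9$, then
\[
E\big(A^*_k(q)-A(P,Q)\big)_+\le\eta,
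\]
where the expectation is over the training draws. Suppose also that $A_k^*(q)\ge\rho>0$ and $0<\eps\le1/2$, and take $\eta=\rho/20$ and $K=\lceil240/(\rho\eps^2)\rceil$. Then the recombination Bridge estimator has relative error at most $\eps$ with probability at least $4/5$. It uses at most $dN+K$ draws from $q$ and $2dKN^3$ evaluations of $\tilde q$, and polynomially many other operations.
\end{theorem}

Since $q$ is arbitrary, most of its mass may be impossible to find with a polynomial number of queries, and $W$ need not concentrate near $Z$. The Bridge estimator only needs control of the \emph{lower} tail of $W$, because the planted runs account for the mass that free runs miss. The next proposition provides this control.

\begin{proposition}[Capturing the weakly dependent mass]\label{prop:capture}
For $R\ge1$, let
\[
G_R=\{x:\ q(x)\le R\,q^\circ_S(x_S)\,q_{S^c}(x_{S^c})\text{ for every non-root node }S\}.
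\]
If $0<\eta<1$ and $N\ge CR(d/\eta)^5$, then a free run satisfies $E(q(G_R)-W/Z)_+\le\eta$. The expectation includes the training draws.
\end{proposition}

\section{Examples}\label{sec:examples}

\paragraph{Proposals of finite rank.}
Suppose that $p(x)=\sum_{i\le k}a_i(x_S)b_i(x_{S^c})$ at each internal non-root node, with functions of any sign, and that $p(x_j\mid x_{-j})\le kg_j(x_j)$ for all $j$. The kernel $p/\sqrt{p_Sp_{S^c}}$ represents a conditional expectation, so it is a contraction of rank at most $k$. Its squared Hilbert--Schmidt norm is at most $k$, and hence $\wid(p)\le k$. Subject to the bound on the conditionals, this covers mixtures of $k$ product densities on any tree. On the tree with internal nodes $\{1,\dots,j\}$, it covers hidden Markov models with $k$ states, and the squared tensor trains of rank at most $\sqrt k$ used for transport by \citet{cui}.

\paragraph{Flows with bounded memory.}
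Consider an autoregressive proposal in which later coordinates depend on earlier ones only through a state of $b$ bits. It has rank at most $2^b$ at every cut $\{1,\dots,j\}$. Under the same bound on the conditionals, Theorem~\ref{thm:oracle} competes with all such proposals at a cost polynomial in $2^b$, however irregular their update rules are.

\paragraph{Contaminated and truncated targets.}
Let $\wid(p)\le k$, and let $q$ be any density with $\int\min(p,q)\ge\rho$. Such a target may be obtained by deleting all but a fraction $\rho$ of the mass of $p$ and placing it anywhere else. Then $A^*_k(q)\ge\rho$, so $Z$ can be estimated at a cost polynomial in $d$, $k$, $1/\rho$ and $1/\eps$.

\paragraph{Necessity of the dependence on $k$.}
Take each $g_j$ to be standard Gaussian. If $\rho\le q/\gamma\le1/\rho$, the same bounds hold for all marginals, so $\wid(q)\le\rho^{-3}$ on every tree. Apply Theorem~\ref{thm:lower} with $\delta=1/2$ and $\rho=k^{-1/3}$. For $64\le k\le e^{cd}$, after decreasing $c$, every algorithm needs cost $ck^{1/3}/d$ to reach relative error $1/4$, even on targets with $A_k^*(q)=1$.

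\section{Conclusion}\label{sec:conclusion}

The best overlap in a family of transformations does not by itself determine the cost of estimating a normalizing constant. For near-identity triangular flows the best overlap can equal one, while no algorithm improves on the untransformed Bridge estimator by more than a factor $O(d)$ in the worst case, for fixed $\delta$. For proposals of polynomial width on a given tree, the best overlap can be matched in polynomial time on every target, up to an inverse polynomial additive error.

\subsection{Limitations and open problems}

The flows in Theorem~\ref{thm:lower} oscillate on exponentially small scales. The theorem does not cover flows with polynomially bounded higher derivatives, or Real-NVP flows of fixed depth. We also do not know whether the factor $d$ can be removed.

The exponents in Theorem~\ref{thm:oracle} are large, and we have neither optimized them nor tested the algorithm numerically. The tree and the reference densities must be supplied, and the draws must be independent. The output is a pair of augmented densities, not a member of the family being matched. Finding a good tree from the draws is a natural next problem.

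\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:bridge}}

For $\lambda=1\pm\eps$, let $a_\lambda=\int pq/(q+\lambda p)\ge A(p,q)/3$. At $t=\lambda Z$, the terms of the two sums in \eqref{eq:bridge} lie in $[0,1]$ and have means $a_\lambda$ and $\lambda a_\lambda$. Thus $\Psi(\lambda Z)$ has mean $K(1-\lambda)a_\lambda$ and variance at most $K(1+\lambda)a_\lambda$. By Chebyshev's inequality, it fails to have the sign of $1-\lambda$ with probability at most $(1+\lambda)/(K\eps^2a_\lambda)$. If both signs are correct, the root lies between $(1-\eps)Z$ and $(1+\eps)Z$. Adding the two probabilities gives the result. \qed

\subsection{Proof of Proposition~\ref{prop:embed}}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, namely $\sigma(t)=e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ on $(0,1)$. Put $\omega=2^{-d-2}$ and $s_i=\zeta^i$, where $\zeta=\alpha C_1^{-d}$ and $C_1$ is a large absolute integer.

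\paragraph{Step 1: square waves.}
Let $v$ be a word of length $i-1$, let $k_v<2^{d-1}$ be the integer with binary digits $v$, and put $\theta_v=(2k_v+1)\omega$. Define the smooth function $h_v:\R\to[-1,1]$ of period $s_i$ by
\[
h_v(s_it)=-1+2\sigma\Big(\frac{t-\theta_v}{\omega}\Big)-2\sigma\Big(\frac{t-\theta_v-\frac12-\tau_v}{\omega}\Big),\qquad0\le t\le1,
\]
with a small shift $\tau_v$. Its mean over a period is $2\tau_v$. Its Fourier expansion gives
\[
\Big|\int h_v\varphi-2\tau_v\Big|\le\sum_{k\ne0}e^{-2\pi^2k^2/s_i^2}\le e^{-1/s_i}.
\]
By continuity we can choose $\tau_v$ so that $\int h_v\varphi=0$ and $2|\tau_v|\le e^{-1/s_i}\le s_i<\omega/2$. Each period contains two closed transition intervals of length $\omega s_i$, outside which $h_v$ is locally constant and equal to $\pm1$. Different words of the same length have disjoint transition intervals.

Let $H_v(x)=\int_{-\infty}^xh_v\varphi=-\int_x^\infty h_v\varphi$. We claim that
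\begin{equation}\label{eq:H}
|H_v(x)|\le\min\{\Phi(-|x|),\,3s_i\varphi(x)\}.
\end{equation}
The first bound follows from $|h_v|\le1$. For the second, a primitive of $h_v-2\tau_v$ is periodic with oscillation at most $s_i$. Integrating by parts on the tail beyond $x$, where $\varphi$ is monotone, bounds its contribution by $s_i\varphi(x)$. The constant $2\tau_v$ contributes at most $s_i\Phi(-|x|)\le2s_i\varphi(x)$.

\paragraph{Step 2: the partition of unity.}
Set $\chi_\emptyset=1$ and, for $|v|=i-1$,
\[
\chi_{v1}(x)=\chi_v(x)\frac{1+h_v(x_i)}2,\qquad\chi_{v0}(x)=\chi_v(x)\frac{1-h_v(x_i)}2.
\]
Part (a) follows from $\int h_v\varphi=0$. A point lies in the supports of both $\chi_{v0}$ and $\chi_{v1}$ only if $x_i$ is in a transition interval of $h_v$. This happens for at most one $v$ of each length. The number of supports containing the point thus grows by at most one per level, which proves (b).

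\paragraph{Step 3: the flow.}
By (a), $\int\tilde q_F=F(\emptyset)$. Integrating out the last coordinates shows that the marginal of $x_1,\dots,x_i$ is proportional to $\prod_{j\le i}\varphi(x_j)\sum_{|v|=i}F(v)\chi_v$. The conditional density of $x_i$ given the earlier coordinates is therefore
\[
\varphi(x_i)\Big(1+\sum_{|v|=i-1}c_vh_v(x_i)\Big),\qquad c_v=\frac{\lambda_vF(v)\chi_v}{\sum_{|v'|=i-1}F(v')\chi_{v'}}.
\]
Here $c_v$ depends only on $x_1,\dots,x_{i-1}$, and $\sum_v|c_v|\le\alpha$. The smooth triangular map $U$ given by
\[
\Phi(U_i(x))=\Phi(x_i)+\sum_vc_vH_v(x_i)
\]
sends the normalization of $\tilde q_F$ to $\gamma$.

The function $J=\varphi\circ\Phi^{-1}$ is concave and nonnegative on $[0,1]$. Hence $|t|\le\alpha\min(u,1-u)$ implies $J(u\pm t)\ge(1-\alpha)J(u)$, and then $J(u+t)\le2J(u)-J(u-t)\le(1+\alpha)J(u)$. By the first bound in \eqref{eq:H}, it follows that $\varphi(y)/\varphi(x_i)\in[1-\alpha,1+\alpha]$ for all $y$ between $x_i$ and $U_i(x)$. Together with the second bound, this gives, for $j<i$,
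\[
|U_i(x)-x_i|\le s_i,\qquad|\partial_iU_i-1|\le\frac{2\alpha}{1-\alpha}\le3\alpha,\qquad|\partial_jU_i|\le4s_i\sum_v|\partial_jc_v|.
\]
Balance gives $F(v)/F(v')\le2^d$ for words of equal length, and $|\partial_j\chi_v|\le C/(\omega s_j)$. Thus $\sum_v|\partial_jc_v|\le C8^d/s_j$. Since $s_i/s_j\le\zeta$, a large $C_1$ makes every off-diagonal entry of $DU$ at most $\alpha/d$ in absolute value. Then $\|DU-I\|_{\mathrm{op}}\le4\alpha<1$, so $U$ is a diffeomorphism. Its inverse $T$ is triangular, with $\|DT-I\|_{\mathrm{op}}\le4\alpha/(1-4\alpha)\le8\alpha$ and $|T(x)-x|\le\sum_is_i\le\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bound is Proposition~\ref{prop:bridge} with $K=\lceil36/(\rho\eps^2)\rceil$, which takes $2K$ evaluations.

For the lower bound, consider a successful algorithm of cost $n$. We may assume $n\le c/(\rho\eps^2)$. Put $\alpha=\delta/8$ and $\kappa=2\rho$. When $c$ is small, the hypotheses force $d$ to be large, so $m\ge d/4$, and they give
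\begin{equation}\label{eq:params}
e^{-\alpha^2m/8}\le\kappa^2,\qquad n^22^{-m}+n2^{-m/2}\le\tfrac1{100},\qquad2^{-m}\eps^{-2}\le\tfrac1{100}.
\end{equation}
Let $\mu$ be a distribution on a subinterval of $[1,2]$ of length $\alpha$, with mean $\bar\mu$, and let $\mu^*(dt)=t\mu(dt)/\bar\mu$. In \eqref{eq:hard}, take the $M_0(u)$ from $\mu$ and all shifts uniformly, everything independently. Let $\tilde q=\tilde q_F$. Since $\kappa\le F\le1/\kappa$ and $1\le Z\le2$, we have $\rho\le q/\gamma\le1/\rho$. Hence $q\in\mathcal Q(\delta,\rho)$ by Proposition~\ref{prop:embed}.

A draw from $q$ can be simulated by drawing a word $\ell$ with probability proportional to $F(\ell)$, and then a point from $2^d\chi_\ell\gamma$. A query can be answered by looking up at most $d+1$ values of $F$. It therefore suffices to study an algorithm with $n$ sampled words $(u_i,v_i,w_i)$ and $n'=(d+1)n$ lookups.

\paragraph{Step 1: absorption.}
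Let $w$ be uniform on $\{0,1\}^m$ and $f=f_{M,B}(w)$. Then
\[
E\big[\sqrt f\,\one\{\kappa<f<B\}\big]\le\sqrt M\,e^{-\alpha^2m/8}\le\sqrt M\kappa^2.
\]
To see this, consider one step of \eqref{eq:walk} from an interior value. A full step multiplies the expected square root by $(\sqrt{1+\alpha}+\sqrt{1-\alpha})/2\le1-\alpha^2/8$. In a shortened step one child is frozen, and the other contributes a factor of at most $\sqrt{1+\alpha}/2\le1-\alpha^2/8$.

We draw two conclusions. First, the set $\mathcal D=\{w:f_{2,1/\kappa}(w)\ne\kappa\}$ has density at most $2\kappa+\sqrt{2/\kappa}\,\kappa^2\le3\kappa$, by Markov's inequality at the upper barrier. By monotonicity in $M$,
\begin{equation}\label{eq:floor}
F(u,v,w)=\kappa\quad\text{whenever }w\oplus b(u,v)\notin\mathcal D.
\end{equation}
Second, for $M\in[1,2]$,
\begin{equation}\label{eq:top}
M^{-1}E\big[f_{M,2}\one\{f_{M,2}\ne2\}\big]\le\kappa+\sqrt2\kappa^2\le2\kappa.
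\end{equation}

\paragraph{Step 2: independent keys.}
In an \emph{ideal} experiment, $u_1,\dots,u_n$ are uniformly random distinct keys. Given these, the $M_0(u)$ are independent, with law $\mu^*$ at the sampled keys and $\mu$ elsewhere. The remaining variables have their true conditional law.

On distinct keys, the ideal density of $(M_0,u_1,\dots,u_n)$ is at least $(Z/\bar\mu)^n$ times the true one. In the true experiment a key repeats with probability at most $n^22^{-m}$. Also $E(1-(Z/\bar\mu)^n)_+\le nE|Z-\bar\mu|\le n2^{-m/2}$. By \eqref{eq:params}, the two experiments are within $1/100$ in total variation.

Now condition on the keys and on $M_0$ in the ideal experiment. Put $a_i'=v_i\oplus a(u_i)$ and $b_i'=w_i\oplus b(u_i,v_i)$. By \eqref{eq:hard}, the pairs $(a_i',b_i')$ are independent across $i$. The law of $a_i'$ is proportional to $f_{M_0(u_i),2}$, and that of $b_i'$ given $a'_i$ is proportional to $f_{M(u_i,v_i),1/\kappa}$. The words $v_i,w_i$ and all other shifts are uniform, and independent of each other and of these pairs.

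By \eqref{eq:top}, $M(u_i,v_i)\ne2$ has conditional probability at most $2\kappa$. Using extra randomness, enlarge this event to a \emph{flag} whose conditional probability is exactly $2\kappa$. The flags are then independent of $M_0$. For an unflagged draw, $M(u_i,v_i)=2$, so the law of $b_i'$ does not depend on $M_0$ or on $a_i'$.

\paragraph{Step 3: few values of $M_0$ are needed.}
We simulate the ideal experiment lazily. To \emph{open} a key $u$ means to draw $M_0(u)$, and then the variables of that key that have not yet been drawn, from their conditional law. We first generate the sampled words, the flags, the $b_i'$ of unflagged draws, and $b(u,v)$ for all unsampled pairs. We open the keys of flagged draws.

Lookups at open keys are answered from \eqref{eq:hard}. A lookup $(u,v,w)$ at a closed key is treated as follows.
\begin{itemize}
\item If $(u,v)$ is a sampled pair, answer $f_{2,1/\kappa}(w\oplus b(u,v))$.
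\item Otherwise, open $u$ and answer from \eqref{eq:hard} if $w\oplus b(u,v)\in\mathcal D$, or if $u$ has already received more than $1/(6\kappa)$ lookups.
\item In all other cases answer $\kappa$, which is correct by \eqref{eq:floor}.
\end{itemize}
Nothing generated before a key is opened depends on its value of $M_0$. Each opening therefore consumes one fresh draw from $\mu$ or $\mu^*$, and the simulation uses $\mu$ in no other way.

Consider an unsampled pair at a closed key that has received at most $1/(6\kappa)$ lookups. Given the algorithm's view and the history of openings, $b(u,v)$ is uniform outside at most $1/(6\kappa)$ translates of $\mathcal D$. These cover at most half of $\{0,1\}^m$. The next lookup thus hits $\mathcal D$ with probability at most $6\kappa$. In addition, at most $6\kappa n'$ keys are opened for receiving too many lookups. The expected number of openings is at most
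\begin{equation}\label{eq:open}
2\kappa n+12\kappa n'\le56\rho dn.
\end{equation}
With probability at least $99/100$ there are at most $L=\lfloor5600\rho dn\rfloor$ openings.

\paragraph{Step 4: testing.}
First let $\mu_0$ and $\mu_1$ be the point masses at $1$ and $2$. Since $\eps\le1/4$, thresholding the estimate identifies the prior with probability at least $2/3$. By Steps 2 and 3, there is a test that uses $L$ draws from each of $\mu$ and $\mu^*$ and is correct with probability more than $5/8$ under both priors. Hence $L\ge1$, that is, $n\ge1/(5600\rho d)$. This proves the theorem when $\eps>\alpha/40$.

If $\eps\le\alpha/40$, let $\mu_j$ be the law of $1+\alpha\xi$, where $\xi$ is Bernoulli with parameter $\frac12+8j\eps/\alpha$, for $j=0,1$. The two means differ by $8\eps$. By Chebyshev's inequality and \eqref{eq:params}, $|Z-\bar\mu_j|\le\eps$ with probability at least $99/100$. On that event a successful estimate is within $3\eps$ of $\bar\mu_j$. We again obtain a test that is correct with probability at least $2/3-3/100>5/8$. The Bernoulli parameters of $\mu_j$ and $\mu_j^*$ lie in $[1/2,4/5]$ and change by $O(\eps/\alpha)$ with $j$. The Kullback--Leibler divergence between the two inputs of the test is thus at most $CL\eps^2/\alpha^2$. Pinsker's inequality gives $L\ge c\alpha^2/\eps^2$, and so $n\ge c\delta^2/(d\rho\eps^2)$ after decreasing $c$. \qed

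\subsection{Proof of Corollary~\ref{cor:owf}}

We may assume that $\delta$ is rational. Let $\rho$ be a power of two within a factor two above $e^{-c\delta^2d}$. One-way functions yield pseudorandom functions \citep{hill,ggm}. Generate $a$ and $b$ in \eqref{eq:hard} from a seed of $d$ bits, and let $M_0$ be identically $1$ or identically $2$. This gives at most $2^{d+1}$ densities $\tilde q_F$.

With oracle access to $a$ and $b$, the algorithm's input can be simulated in polynomial time. The shifts $\tau_v$ are doubly exponentially small, so they can be ignored at polynomial precision. A value of $\log\tilde q_F$ involves at most $d+1$ words, which are found by descending the binary tree. A word is sampled bit by bit from \eqref{eq:walk}. Given the word, each coordinate is sampled by rejection from $\varphi$, with acceptance probability $1/2$. These samples can be coupled with exact ones to the requested precision, except with negligible probability.

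A distinguisher chooses $M_0\in\{1,2\}$ uniformly, runs the algorithm, and accepts if the thresholded estimate identifies $M_0$. For truly random $a$ and $b$, Step 2 and \eqref{eq:open} show that it accepts with probability $1/2+o(1)$. If the algorithm succeeded on the whole family, it would accept with probability at least $2/3-o(1)$ for pseudorandom $a$ and $b$. This is a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:aug}}

Fix all leaf particles and selected atoms. A root atom $a$ determines a lineage, consisting of one particle at each of the $2d-2$ non-root nodes. Let $\Pi_a$ be the product of $g_j$ at its leaves and of the selection probabilities $\pi$ at its internal nodes. The weight recursion gives $\bar w_a=N^{-(2d-2)}/\Pi_a$. In a planted run, the joint density of the configuration and of the event that this lineage is marked is
\[
q(z_a)\,N^{-(2d-2)}\,P/\Pi_a=P\,\bar w_a\,q(z_a).
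\]
Summing over $a$ gives $Q=PW/Z$. \qed

\subsection{Proof of Proposition~\ref{prop:capture}}

The selection probabilities do not depend on $Z$, so assume $Z=1$. Put $\beta=\eta/(10d)$. Resampling is unbiased, and disjoint subtrees are independent. Hence the weighted empirical measure of the particles, or of the atoms, at any node has expectation equal to the base measure. In particular, we may ignore null sets.

\paragraph{Step 1: pruning.}
Start with the function $q\one_{G_R}$, and cycle through the non-root nodes indefinitely. At the turn of $S$, set the function to zero on every fibre $\{x_{S^c}=y\}$ whose current marginal is less than $\beta q_{S^c}(y)$. A fibre can lose mass in this way only once for each $S$, so the total loss due to $S$ is at most $\beta$. Let $\nu$ be the decreasing limit. Its mass satisfies
\begin{equation}\label{eq:mass}
|\nu|\ge q(G_R)-2d\beta.
\end{equation}
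By dominated convergence, $\nu_{S^c}\ge\beta q_{S^c}$ wherever $\nu>0$. Therefore $\nu\le Rq_S^\circ q_{S^c}$ and $\nu\le(R/\beta)q^\circ_S\nu_{S^c}$. Integrating the second inequality gives
\begin{equation}\label{eq:peel}
\nu_I\le(R/\beta)\,q_S^\circ\,\nu_{I\setminus S}\qquad\text{for every coordinate set }I\supseteq S.
\end{equation}
We use the conventions $\nu_\emptyset=|\nu|$ and $q_\emptyset=1$.

\paragraph{Step 2: a comparison system.}
Put $\theta=\beta^2/4$. At an internal non-root node $S$, call an atom \emph{neglected} if $q_S(z_a)=0$ or $\pi(a)<\theta\bar w_aq_S(z_a)$. All leaf particles are \emph{live}. An atom is live if both of its particles are live. A particle at an internal node is live if it copies a live atom that is not neglected. A live particle at position $z$ then has weight at most $1/(\theta Nq_S^\circ(z))$.

Let $\Lambda_S$ be the weighted empirical measure of the live particles. If $S$ has children $S_1,S_2$, let $\bar\Lambda_S=\Lambda_{S_1}\otimes\Lambda_{S_2}$, and let $\Theta_S$ be the part of $\bar\Lambda_S$ carried by neglected atoms. We now restore the discarded mass without resampling it. Put $\Gamma_S=\Lambda_S$ at the leaves, and
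\[
\bar\Gamma_S=\Gamma_{S_1}\otimes\Gamma_{S_2},\qquad\Gamma_S=\Lambda_S+\Theta_S+(\bar\Gamma_S-\bar\Lambda_S)
\]
at internal nodes. At the root only $\bar\Gamma_S$ and $\bar\Lambda_S$ are defined. By induction $\Gamma_S\ge\Lambda_S$.

Condition on everything strictly below $S$ and on the training batch of $S$. Then $\Lambda_S$ has mean $\bar\Lambda_S-\Theta_S$, so $\Gamma_S$ has mean $\bar\Gamma_S$. It follows that $E\Gamma_S$ and $E\bar\Gamma_S$ are the base measure. Under the same conditioning, the random part of $\Gamma_S$ is a sum of $N$ independent nonnegative measures. The bound on live weights therefore gives the inequality of measures
\begin{equation}\label{eq:second}
E[\Gamma_S\otimes\Gamma_S]\le E[\bar\Gamma_S\otimes\bar\Gamma_S]+\frac{\one\{q_S^\circ(z)>0\}}{\theta Nq_S^\circ(z)}\,dz\,\delta_z(dz').
\end{equation}
This also holds at a leaf, with $\bar\Gamma_S$ read as the base measure.

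For an internal node $S$, let $X_S(y)=\bar\Gamma_S(\nu(\cdot,y))/q_{S^c}(y)$, so that $EX_S(y)\le1$. Expand \eqref{eq:second} down the tree, using the independence of siblings. We obtain one term for each family $\mathcal I$ of pairwise disjoint nodes strictly below $S$. The empty family gives the squared mean. Writing $I$ for the union of $\mathcal I$, we get
\[
\int\Var X_S(y)\,q_{S^c}(y)\,dy\le\sum_{\mathcal I\ne\emptyset}\int\frac{\nu_{I\cup S^c}(x_I,y)^2}{q_{S^c}(y)\prod_{S'\in\mathcal I}\theta Nq^\circ_{S'}(x_{S'})}\,dx_I\,dy.
\]
Apply \eqref{eq:peel} to one factor of the numerator, once for each member of $\mathcal I$, and use $\nu_{S^c}\le q_{S^c}$. The term for $\mathcal I$ is then at most $(R/(\beta\theta N))^{|\mathcal I|}$. If the constant $C$ in the hypothesis is large, we conclude that
\begin{equation}\label{eq:var}
\int\Var X_S(y)\,q_{S^c}(y)\,dy\le\Big(1+\frac{4R}{\beta^3N}\Big)^{2d}-1\le\eta\beta.
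\end{equation}
At the root this reads $\Var\bar\Gamma(\nu)\le\eta\beta$.

\paragraph{Step 3: little mass is neglected.}
Fix an internal non-root node $S$, and let
\[
V(y)=\sum_a\bar w_a\frac{q(z_a,y)}{q_{S^c}(y)},\qquad\xi(z,y)=\frac{\nu(z,y)}{q_S(z)q_{S^c}(y)}\,\one\{V(y)\le1/\beta\}.
\]
The sum is over all atoms. We have $EV(y)=1$ and $0\le\xi\le R$. Atoms with $q_S(z_a)=0$ have $\nu_S(z_a)=0$ and can be ignored. For the others,
\[
\pi_i(a)\ge\beta\,\bar w_a\,q_S(z_a)\,\xi(z_a,Y_i).
\]
Such an atom can thus be neglected only if $N^{-1}\sum_i\xi(z_a,Y_i)<\beta/2$.

Condition on everything strictly below $S$. The $Y_i$ remain independent draws from $q_{S^c}$. Let $e_a$ be the conditional mean of $\xi(z_a,Y_1)$, and let $r_a$ be the conditional probability that $a$ is neglected. If $e_a\ge\beta$, Chebyshev's inequality gives $r_a\le4R/(Ne_a)$. In every case $e_ar_a\le\max(\beta,4R/N)=\beta$. Splitting $\nu_S(z_a)$ according to the size of $V$, we obtain
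\[
r_a\nu_S(z_a)\le\beta q_S(z_a)+\int\nu(z_a,y)\one\{V(y)>1/\beta\}\,dy.
\]
Multiply by $\bar w_a$, sum over live atoms and take expectations. Since $\bar\Lambda_S\le\bar\Gamma_S$,
\[
E\Theta_S(\nu_S)\le\beta+\int E\big[X_S(y)\one\{V(y)>1/\beta\}\big]q_{S^c}(y)\,dy.
\]
Markov's inequality gives $\Pr(V(y)>1/\beta)\le\beta$. Split $X_S(y)$ into its mean and its fluctuation, and apply the Cauchy--Schwarz inequality with \eqref{eq:var}. The last integral is at most $\beta+\sqrt{\eta\beta\cdot\beta}\le2\beta$. Hence
\begin{equation}\label{eq:neglect}
E\Theta_S(\nu_S)\le3\beta.
\end{equation}

\paragraph{Step 4: summing the losses.}
Let $\Delta_S=E(\Gamma_S-\Lambda_S)(\nu_S)$, which is zero at the leaves. We have
\[
\bar\Gamma_S-\bar\Lambda_S\le(\Gamma_{S_1}-\Lambda_{S_1})\otimes\Gamma_{S_2}+\Gamma_{S_1}\otimes(\Gamma_{S_2}-\Lambda_{S_2}).
\]
By independence and unbiasedness, $E(\bar\Gamma_S-\bar\Lambda_S)(\nu_S)\le\Delta_{S_1}+\Delta_{S_2}$. With \eqref{eq:neglect}, this gives $\Delta_S\le\Delta_{S_1}+\Delta_{S_2}+3\beta$. At the root, therefore, $E(\bar\Gamma-\bar\Lambda)(\nu)\le3d\beta$. Finally, $W\ge\bar\Lambda(\nu)$ and $E\bar\Gamma(\nu)=|\nu|$. By \eqref{eq:mass} and \eqref{eq:var},
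\[
E(q(G_R)-W)_+\le2d\beta+\sqrt{\eta\beta}+3d\beta\le\eta.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:oracle}}

Put $t=24d/\eta$ and $R=kt^4$, and let $\wid(p)\le k$. If $x\notin G_R$, then for some non-root node $S$ at least one of the following holds at $x$:
\[
q>tp,\qquad p>kt\,p_S^\circ p_{S^c},\qquad p_S^\circ>tq_S^\circ,\qquad p_{S^c}>tq_{S^c}.
\]
By Markov's inequality, events of the first two kinds have $p$-probability at most $1/t$. Events of the last two kinds have $q$-probability at most $1/t$, and the third is empty at a leaf. There are at most $6d$ events, and $2pq/(p+q)\le2\min(p,q)$. The complement of $G_R$ thus contributes at most $12d/t=\eta/2$ to $A(p,q)$.

The function $\phi(s)=2s/(1+s)$ is concave, increasing and $2$-Lipschitz on $[0,\infty)$. By Jensen's inequality, the contribution of $G_R$ is $E_p\phi(\one_{G_R}q/p)\le\phi(q(G_R))$. Hence
\[
A_k^*(q)\le\phi(q(G_R))+\eta/2.
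\]
By Proposition~\ref{prop:aug}, $A(P,Q)=E_P\phi(W/Z)$. Consequently
\[
\big(A_k^*(q)-A(P,Q)\big)_+\le\eta/2+2E_P(q(G_R)-W/Z)_+.
\]
Average over the training draws and apply Proposition~\ref{prop:capture} with accuracy $\eta/4$. Its hypothesis holds when $N\ge Ck(d/\eta)^9$. This proves the oracle inequality.

If $A_k^*(q)\ge\rho$ and $\eta=\rho/20$, Markov's inequality gives $A(P,Q)\ge\rho/2$ with probability at least $9/10$. Given such training draws, the $2K$ runs are independent, and Proposition~\ref{prop:bridge} bounds the failure probability by $1/10$. The training batches contain $(d-2)N$ draws, each planted run uses one more, and each run makes at most $N^3$ evaluations at each internal node. \qed

\end{document}
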